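# A Short Proof of the Canonical Correlation Theorem for Stochastic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eubank and Hsing showed that the canonical correlations of two zero-mean, second-order processes are the singular values of an operator $T$ between their reproducing kernel Hilbert spaces, provided that $T$ has a discrete polar representation, as it does when it is compact. We give a shorter proof. The two Loève–Parzen isometries are regarded as maps into a common space of random variables, and the reproducing property then shows that $T=\Psi_X^*\Psi_Y$. One inequality finishes the argument, repeated singular values included. When the leading singular values are distinct, the same inequality shows that canonical correlations and (up to sign) canonical variables computed on nested, asymptotically dense grids converge to those of the processes. No Hilbert–Schmidt condition is needed.

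*MSC:* primary 62H20; secondary 46E22, 62M99

*Keywords:* Adjoint operator; Polar representation; Reproducing kernel Hilbert space; Second-order process

## 1. Introduction

The canonical correlations of Hotelling [9] measure the dependence between two random vectors through successive pairs of maximally correlated linear combinations. Versions for infinite families of random variables have been studied by Hannan [6], Dauxois and Pousse [4] and, for functional data, He, Müller and Wang [8]. Eubank and Hsing [5] treated second-order processes $X$ and $Y$ on arbitrary index sets. They worked in the reproducing kernel Hilbert spaces (RKHSs) $\mathcal H_X,\mathcal H_Y$ of the two covariance functions, and used the cross covariance function $K_{XY}$ to define

$$
(Tg)(s)=\langle K_{XY}(s,\cdot),g\rangle_{\mathcal H_Y},\qquad g\in\mathcal H_Y. \tag{1}
$$

Their main result, Theorem 1 of [5], assumes that $T$ has a discrete polar representation. It states that the canonical correlations are then the singular values of $T$, and that the canonical variables are the images of the singular functions under the Loève–Parzen isometries $\Psi_X,\Psi_Y$.

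Most of the work lies in connecting (1) with covariances. One has to show that $K_{XY}(s,\cdot)\in\mathcal H_Y$, that $Tg\in\mathcal H_X$, that $T$ is bounded, and that $\langle f,Tg\rangle$ is the covariance of $\Psi_Xf$ and $\Psi_Yg$. In [5] this occupies Propositions A1 and A3. An inversion formula for the isometries is proved by a passage to the limit and combined with a projection, and the remaining facts are checked on finite linear combinations and extended by density.

Huang and Renaut [11] obtain an operator with the covariance property quickly from the Riesz representation theorem. They then need a separate step to identify it with (1), which they carry out for continuous kernels using eigenfunction expansions and facts from [5]. Their treatment of the maximization uses direct sum decompositions and excludes perfect correlation. A textbook account, mainly for Hilbert space valued random elements, is Chapter 10 of Hsing and Eubank [10]. There is also a geometric approach through products of orthogonal projections; see [4,6], Knyazev, Jujunashvili and Argentati [13] and, in finite dimensions, Bykhovskaya and Gorin [2]. It solves the problem in the space of random variables, so the connection with (1) still has to be made.

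We replace the connecting step by a single identity. If $\Psi_X$ and $\Psi_Y$ are viewed as maps into the whole space of square-integrable random variables, then (1) can be read directly as

$$
T=\Psi_X^*\Psi_Y ,
$$

and all four facts follow at once. The full proof consists of displays (3), (6) and (9) below and the paragraph after (9). Given the isometries, which the statement of the theorem presupposes, it uses only the existence of adjoints and the inequalities of Cauchy–Schwarz and Bessel. It involves no approximation, projection or eigenfunction expansion of a covariance function.

The ingredients are known, and our contribution is the shorter route through them. Formula (3) for the adjoint appears, for example, in Proposition 6.1 of Jorgensen and Tian [12], and on the span of the process it is Loève's inversion formula. The geometric meaning of the factorization, that $T$ represents a projection, is in Lemma 3.1 of [11], where it is deduced from the covariance property. The reduction of the maximization to $\|Tg\|$ is classical and is sketched for the first pair in Section 3.1 of [5].

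Section 2 recalls the isometries and computes their adjoints, and Section 3 proves the theorem. Section 4 uses the same inequality to recover the approximation and consistency results of [5] under a weaker hypothesis. The Appendix contains the proof of the approximation lemma. It also derives the polar representation from compactness, so that the spectral theorem need not be quoted.

## 2. Reproducing kernels and second-order processes

Let $L^2$ be the real Hilbert space of square-integrable random variables on a fixed probability space, with inner product $\mathbb E[UV]$. Let $\{X(s):s\in E_1\}$ be a zero-mean process in $L^2$, indexed by an arbitrary set. Write $K_X(s,s')=\mathbb E[X(s)X(s')]$, and let $L^2_X$ be the closed linear span of the $X(s)$. Elements of $L^2_X$ have mean zero, so their inner products are covariances.

The RKHS $\mathcal H_X$ (Aronszajn [1]) is the Hilbert space of functions on $E_1$ that contains each $K_X(\cdot,s)$ and has the reproducing property

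$$
f(s)=\langle f,K_X(\cdot,s)\rangle,\qquad f\in\mathcal H_X,\ s\in E_1 .
$$

From now on we omit subscripts from RKHS inner products and norms. The functions $K_X(\cdot,s)$ span a dense subspace of $\mathcal H_X$ and have the same mutual inner products as the variables $X(s)$. Hence the rule

$$
\Psi_X K_X(\cdot,s)=X(s) \tag{2}
$$

determines a linear isometry with range $L^2_X$. This is the Loève–Parzen isometry (cf. Parzen [14]).

We take the target space of $\Psi_X$ to be all of $L^2$. Its adjoint $\Psi_X^*:L^2\to\mathcal H_X$ then applies to every square-integrable variable $\eta$, whether or not $\eta\in L^2_X$. By the reproducing property and (2),

$$
(\Psi_X^*\eta)(s)=\langle \Psi_X^*\eta,K_X(\cdot,s)\rangle=\mathbb E[\eta X(s)]. \tag{3}
$$

For a second zero-mean process $\{Y(t):t\in E_2\}$ in $L^2$, we define $K_Y,L^2_Y,\mathcal H_Y,\Psi_Y$ in the same way and put $K_{XY}(s,t)=\mathbb E[X(s)Y(t)]$.

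## 3. Canonical correlations

### 3.1. Basic formulation

Following [5], the $k$th canonical correlation $\rho_k\ge0$ and canonical variables $\xi_k,\zeta_k$ are defined recursively by

$$
\rho_k^2=\sup\operatorname{Cov}^2(\xi,\zeta)=\operatorname{Cov}^2(\xi_k,\zeta_k), \tag{4}
$$

whenever the supremum is attained. It is taken over all $\xi\in L^2_X$ and $\zeta\in L^2_Y$ of unit variance such that $\operatorname{Cov}(\xi,\xi_j)=\operatorname{Cov}(\zeta,\zeta_j)=0$ for $j<k$. Write $\xi=\Psi_Xf$ and $\zeta=\Psi_Yg$, and likewise $\xi_j=\Psi_Xf_j$ and $\zeta_j=\Psi_Yg_j$. The constraints become

$$
\|f\|=\|g\|=1,\qquad f\perp f_j,\quad g\perp g_j,\quad j<k. \tag{5}
$$

Formula (3) for the $Y$ process, with $\eta=X(s)$, says that $K_{XY}(s,\cdot)=\Psi_Y^*X(s)$. This function therefore lies in $\mathcal H_Y$, and (1) makes sense. Using (3) once more, now with $\eta=\Psi_Yg$, we get

$$
(Tg)(s)=\langle\Psi_Y^*X(s),g\rangle=\mathbb E[X(s)\,\Psi_Yg]=(\Psi_X^*\Psi_Yg)(s). \tag{6}
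$$

Thus $T=\Psi_X^*\Psi_Y$. In particular, $T$ maps $\mathcal H_Y$ into $\mathcal H_X$, has norm at most 1, and satisfies

$$
\langle f,Tg\rangle=\operatorname{Cov}(\Psi_Xf,\Psi_Yg),\qquad f\in\mathcal H_X,\ g\in\mathcal H_Y. \tag{7}
$$

### 3.2. Polar representation

The hypothesis of Theorem 1 in [5] is that

$$
Tg=\sum_{j=1}^{r}\sqrt{\lambda_j}\,\langle g,\beta_j\rangle\,\alpha_j,\qquad g\in\mathcal H_Y, \tag{8}
$$

where $0\le r\le\infty$, $\lambda_1\ge\lambda_2\ge\cdots>0$, and $\{\alpha_j\}$ and $\{\beta_j\}$ are orthonormal in $\mathcal H_X$ and $\mathcal H_Y$. This is their (29), with zero terms omitted and eigenvalues repeated according to multiplicity. We put $\lambda_j=0$ for $j>r$. Proposition A1 shows that (8) holds whenever $T^*T$ is compact.

For unit vectors $f$ and $g$, the Cauchy–Schwarz inequality, (7) and (8) give

$$
\operatorname{Cov}^2(\Psi_Xf,\Psi_Yg)\le\|Tg\|^2=\sum_{j=1}^r\lambda_j\langle g,\beta_j\rangle^2. \tag{9}
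$$

Suppose that the first $k-1$ pairs are $(f_j,g_j)=(\alpha_j,\beta_j)$, which is no restriction when $k=1$. Under (5) the terms with $j<k$ in (9) vanish, so Bessel's inequality bounds the sum by $\lambda_k$. If $k\le r$, the pair $(\alpha_k,\beta_k)$ satisfies (5) and attains this bound, because $\langle\alpha_k,T\beta_k\rangle=\sqrt{\lambda_k}$. By induction on $k$, we have proved the following.

**Theorem 1** (Eubank and Hsing [5]). *Let $X$ and $Y$ be zero-mean, second-order processes for which $T$ has the representation (8). Then, for each integer $1\le k\le r$, the supremum in (4) is attained, and*

$$
\rho_k=\sqrt{\lambda_k},\qquad f_k=\alpha_k,\qquad g_k=\beta_k,\qquad \xi_k=\Psi_X\alpha_k,\qquad \zeta_k=\Psi_Y\beta_k
$$

*solve (4)–(5). If $r<\infty$, every pair that is admissible after step $r$ has covariance zero.*

**Remark 3.1.** The cases of equality describe all solutions at step $k\le r$. Let $M_k$ be the closed span of those $\beta_j$ with $j\ge k$ and $\lambda_j=\lambda_k$. Under (5), the sum in (9) equals $\lambda_k$ exactly when $g\in M_k$, and the inequality in (9) is then an equality exactly when $f=\pm Tg/\sqrt{\lambda_k}$. The $k$th pair is therefore unique up to signs if $\lambda_k>\lambda_{k+1}$.

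In the presence of ties, any unit $g\in M_k$ can be completed to an orthonormal basis of $M_k$. Since $T/\sqrt{\lambda_k}$ is isometric on $M_k$, this yields another representation (8), with the same $\lambda_j$, the same first $k-1$ terms, and $\beta_k=g$. Hence the canonical correlations do not depend on which maximizers are chosen.

**Remark 3.2.** For random vectors, the covariance functions are matrices. With $K^-$ denoting the Moore–Penrose inverse, $\Psi_Yg=Y'K_Y^-g$, while (3) reads $\Psi_X^*\eta=\mathbb E[X\eta]$. So $T=K_{XY}K_Y^-$ and $T^*T=K_{YX}K_X^-K_{XY}K_Y^-$, whose nonzero eigenvalues are Hotelling's nonzero squared canonical correlations.

## 4. Statistical inference

Suppose that the processes are observed on finite grids $E_{1m}\subset E_1$ and $E_{2m}\subset E_2$. Set

$$
\mathcal H_X^m=\operatorname{span}\{K_X(\cdot,s):s\in E_{1m}\},\qquad
\mathcal H_Y^m=\operatorname{span}\{K_Y(\cdot,t):t\in E_{2m}\}.
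$$

As in Lemma 5 of [5], we assume throughout this section that the grids are nondecreasing in $m$, and that $\bigcup_m\mathcal H_X^m$ and $\bigcup_m\mathcal H_Y^m$ are dense in $\mathcal H_X$ and $\mathcal H_Y$.

By (2), the isometries carry $\mathcal H_X^m$ and $\mathcal H_Y^m$ onto the linear combinations of the observed variables. Hotelling's problem for the two observed vectors is thus (4)–(5) with $f\in\mathcal H_X^m$ and $g\in\mathcal H_Y^m$. Unit spheres in these spaces are compact, so solutions $(f_{km},g_{km})$ exist for $k\le d_m:=\min(\dim\mathcal H_X^m,\dim\mathcal H_Y^m)$. We choose them so that

$$
\rho_{km}=\langle f_{km},Tg_{km}\rangle\ge0,
$$

and we put $\rho_{km}=0$ for $k>d_m$. The grid canonical variables are $\xi_{km}=\Psi_Xf_{km}$ and $\zeta_{km}=\Psi_Yg_{km}$. The two members of a pair may still be multiplied simultaneously by $-1$.

**Lemma 2.** *Assume (8) and the above conditions on the grids.*

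*(i) If $k\le r$ and $\lambda_1>\cdots>\lambda_{k+1}$, then the signs of the pairs can be chosen so that $\rho_{km}\to\rho_k$, $f_{km}\to\alpha_k$ and $g_{km}\to\beta_k$ as $m\to\infty$. Consequently $\xi_{km}\to\xi_k$ and $\zeta_{km}\to\zeta_k$ in $L^2$.*

*(ii) If $r<\infty$ and $\lambda_1,\dots,\lambda_r$ are distinct, then $\rho_{km}\to0$ for every $k>r$.*

Lemma 5 of [5] assumes that all singular values are distinct and that $K_{XY}$ lies in the direct product $\mathcal H_X\otimes\mathcal H_Y$. The latter condition implies (8), by Propositions A1 and A2, so Lemma 2 contains that result. The proof in [5] interpolates $K_{XY}$ in the product space, identifies the singular values of the resulting operators by a matrix calculation, and proves convergence in operator norm. Ours needs only (9) and one pair of trial functions. It is an argument of Rayleigh–Ritz type. For the approximation of singular value expansions of compact operators in general, including rates, see Hansen [7] and Crane, Gockenbach and Roberts [3].

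Now let $\hat\rho^{\,n}_{km}$, $\hat\xi^{\,n}_{km}$ and $\hat\zeta^{\,n}_{km}$ be estimators based on $n$ independent copies of the observed vectors. The next result is the counterpart of Theorem 6 in [5].

**Theorem 3.** *Adopt the assumptions and signs of Lemma 2(i). Suppose that, for each fixed $m$ with $d_m\ge k$, we have $\hat\rho^{\,n}_{km}\to\rho_{km}$ in probability, and $\hat\xi^{\,n}_{km}\to\xi_{km}$ and $\hat\zeta^{\,n}_{km}\to\zeta_{km}$ in $L^2$, as $n\to\infty$. Then, for every $\varepsilon>0$,*

$$
\lim_{m\to\infty}\limsup_{n\to\infty}\mathbb P\big(|\hat\rho^{\,n}_{km}-\rho_k|>\varepsilon\big)=0,
$$

$$
\lim_{m\to\infty}\limsup_{n\to\infty}\Big(\|\hat\xi^{\,n}_{km}-\xi_k\|_{L^2}+\|\hat\zeta^{\,n}_{km}-\zeta_k\|_{L^2}\Big)=0 .
$$

Indeed, the triangle inequality bounds each error by an estimation error, which vanishes as $n\to\infty$ for fixed $m$, plus a nonrandom grid error, which vanishes as $m\to\infty$ by Lemma 2.

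**Remark 4.1.** The first $k$ steps need only the top of the spectrum to be discrete. In place of (8), suppose that $\beta_1,\dots,\beta_k$ are orthonormal eigenfunctions of $T^*T$ with eigenvalues $\lambda_1\ge\cdots\ge\lambda_k>0$. Let $\lambda_{k+1}$ be the squared norm of $T$ on their orthogonal complement, and suppose that $\lambda_{k+1}\le\lambda_k$. The functions $\alpha_j=T\beta_j/\sqrt{\lambda_j}$ are orthonormal, and they are orthogonal to $Th$ for every $h$ in that complement. Hence, for unit $g$,

$$
\|Tg\|^2\le\sum_{j\le k}\lambda_j\langle g,\beta_j\rangle^2+\lambda_{k+1}\Big(1-\sum_{j\le k}\langle g,\beta_j\rangle^2\Big).
$$

This bound can replace the last expression in (9). It gives the conclusion of Theorem 1 for the first $k$ pairs and, if $\lambda_1>\cdots>\lambda_{k+1}$, those of Lemma 2(i) and Theorem 3. Here $T$ need not be compact, so approximation in norm by operators of finite rank may be impossible.

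## Appendix

Theorem 1 assumes (8), and its proof uses nothing in this Appendix. The two propositions verify (8) under the sufficient conditions given in [5]. Both are standard, and the first is proved by the classical variational method (cf. Chapter VI of Riesz and Sz.-Nagy [15]).

**Proposition A1.** *If $T^*T$ is compact, then $T$ has a representation (8).*

**Proof.** Write $A=T^*T$. Suppose that orthonormal eigenfunctions $\beta_1,\dots,\beta_{k-1}$ of $A$ have been found, and let $G_k$ be their orthogonal complement. Then $AG_k\subset G_k$. Put

$$
\lambda_k=\sup\{\|Tg\|^2:g\in G_k,\ \|g\|\le1\}.
$$

If $\lambda_k=0$, stop and set $r=k-1$. Otherwise, for unit $g\in G_k$ we have $\|Ag\|^2=\langle Tg,TAg\rangle\le\lambda_k\|Ag\|$. Thus $\|Ag\|\le\lambda_k$, and

$$
\|Ag-\lambda_kg\|^2\le2\lambda_k\big(\lambda_k-\|Tg\|^2\big).
$$

Choose unit vectors $h_n\in G_k$ with $\|Th_n\|^2\to\lambda_k$. By compactness we may assume that $Ah_n$ converges. The last display then shows that $h_n$ converges to a unit vector $\beta_k\in G_k$ with $A\beta_k=\lambda_k\beta_k$.

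The $\lambda_k$ so obtained are nonincreasing. The functions $\alpha_k=T\beta_k/\sqrt{\lambda_k}$ are orthonormal because $\langle T\beta_i,T\beta_j\rangle=\lambda_i\delta_{ij}$. If the construction never stops, then $\lambda_k\to0$, since $\|A\beta_i-A\beta_j\|^2=\lambda_i^2+\lambda_j^2$ for $i\ne j$ and $\{A\beta_j\}$ has a convergent subsequence.

Finally, for any $g\in\mathcal H_Y$, the vector $g-\sum_{j<k}\langle g,\beta_j\rangle\beta_j$ lies in $G_k$ and has norm at most $\|g\|$. Therefore

$$
\Big\|Tg-\sum_{j<k}\sqrt{\lambda_j}\,\langle g,\beta_j\rangle\alpha_j\Big\|\le\sqrt{\lambda_k}\,\|g\|.
$$

Taking $k=r+1$, or letting $k\to\infty$, gives (8). $\square$

**Proposition A2.** *Suppose that $K_{XY}\in\mathcal H_X\otimes\mathcal H_Y$: that is, $K_{XY}(s,t)=\sum_{i,j}c_{ij}u_i(s)v_j(t)$ for orthonormal systems $\{u_i\}\subset\mathcal H_X$ and $\{v_j\}\subset\mathcal H_Y$, with $\sum_{i,j}c_{ij}^2<\infty$. Then $T$ and $T^*T$ are compact.*

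**Proof.** Define $Sg=\sum_{i,j}c_{ij}\langle g,v_j\rangle u_i$. The Cauchy–Schwarz and Bessel inequalities give $\|S\|^2\le\sum_{i,j}c_{ij}^2$. The same bound applied to the tails of the series shows that $S$ is a norm limit of operators of finite rank, so $S$ is compact. By the reproducing property, $S$ and $T$ both send $K_Y(\cdot,t)$ to $K_{XY}(\cdot,t)$. Both are bounded, so $S=T$. $\square$

**Proof of Lemma 2.** (i) Both RKHSs have dimension at least $k$, so $d_m\ge k$ for large $m$. We use induction on $k$, assuming that $f_{jm}\to\alpha_j$ and $g_{jm}\to\beta_j$ for $j<k$.

Let $\Pi_m$ be the orthogonal projection onto $\mathcal H_X^m$. The function

$$
u_m=\Pi_m\alpha_k-\sum_{j<k}\langle\alpha_k,f_{jm}\rangle f_{jm}
$$

lies in $\mathcal H_X^m$ and is orthogonal to $f_{jm}$ for $j<k$. It converges to $\alpha_k$, by density and the induction hypothesis. Construct $v_m\to\beta_k$ in the same way. After normalization, $(u_m,v_m)$ is admissible for the $k$th grid problem, and hence

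$$
\rho_{km}^2\ge\frac{\langle u_m,Tv_m\rangle^2}{\|u_m\|^2\|v_m\|^2}\longrightarrow\lambda_k .
$$

For $j<k$ we have $\langle g_{km},\beta_j\rangle=\langle g_{km},\beta_j-g_{jm}\rangle\to0$. Choose the sign of the $k$th pair so that $c_m:=\langle g_{km},\beta_k\rangle\ge0$. Then (9) and Bessel's inequality give

$$
\lambda_k-o(1)\le\rho_{km}^2\le\lambda_kc_m^2+\lambda_{k+1}(1-c_m^2)+o(1).
$$

Since $\lambda_k>\lambda_{k+1}$ and $c_m\le1$, this forces $c_m\to1$ and $\rho_{km}^2\to\lambda_k$. Thus $\|g_{km}-\beta_k\|^2=2-2c_m\to0$. It follows that

$$
\rho_{km}=\langle f_{km},Tg_{km}\rangle=\sqrt{\lambda_k}\,\langle f_{km},\alpha_k\rangle+o(1),
$$

so $\langle f_{km},\alpha_k\rangle\to1$ and $f_{km}\to\alpha_k$. Applying the isometries gives the convergence of the canonical variables.

(ii) Let $k>r$, and consider those $m$ with $d_m\ge k$. By (i), $\langle g_{km},\beta_j\rangle=\langle g_{km},\beta_j-g_{jm}\rangle\to0$ for each $j\le r$. Hence (9) gives $\rho_{km}^2\le\sum_{j\le r}\lambda_j\langle g_{km},\beta_j\rangle^2\to0$. For the remaining $m$, $\rho_{km}=0$ by definition. $\square$
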